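# The end of the first-order line in quantum regular XORSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random $k$-regular $k$-XORSAT in a transverse field $\Gamma$ at temperature $T$. For $k=3$ the cavity method predicts a first-order line at $\Gamma\approx1$ that stops at a finite temperature. We ask where such a line stops, and why. We first prove that the replica symmetric quantum cavity method gives the exact free energy for every $k\ge3$ and all $T,\Gamma>0$. We then locate the endpoint as $k\to\infty$. At $\Gamma=1$ the transverse magnetization jumps for all $T\le(1-o(1))T_*$ and for no $T\ge(1+o(1))T_*$, where $T_*\approx0.362\sqrt k$ is given by an explicit differential equation. Above the endpoint, the leading large-$k$ free energy at $\Gamma=1$ has the large-$q$ Sachdev–Ye–Kitaev form. The line begins where that solution becomes unstable. We do not prove that the line exists for $k=3$.

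---

Quantum annealing [1] searches for the minimum of a cost function by slowly turning off a transverse field. Its performance depends on the phase transitions met along the way. Random XORSAT became a standard example when Jörg, Krzakala, Semerjian and Zamponi [2] computed its phase diagram with the quantum cavity method [3]. For three spins per clause and three clauses per spin, they found two paramagnets separated by an almost vertical first-order line near $\Gamma=1$. The line disappears above $T\approx0.24$. Farhi *et al.* [4] explained its position at $T=0$ by a duality that exchanges spins and clauses.

Later work has concentrated on the foot of this line, where the spectral gap closes. Its upper end appears not to have been examined, and its existence is not automatic. In the quantum random energy model, which is solved rigorously, the first-order line continues to infinite temperature [5]. Rigorous stability results for Hamiltonians built on sparse codes [6] concern weak perturbations. Even the exactness of the replica symmetric (RS) free energy at $k=3$, argued in [2] and tested numerically in [4], has to our knowledge not been proved.

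In this Letter we prove that exactness for every degree, and use it to find the end of the line at large degree. The first step builds on Galanis, Štefankovič and Vigoda [7]. They wrote the first moment of a classical model on a random bipartite graph as a matrix norm, and obtained the second moment from the multiplicativity of that norm. Our kernel takes both signs, and for odd $k$ the functional is not a norm. We overcome this by computing an auxiliary average in two dual ways.

The second step leads to a functional of chords on a circle, of a kind familiar from the Sachdev–Ye–Kitaev (SYK) model [8]. Chord models with several species, and their critical points, have been studied for annealed, double-scaled Hamiltonians [9–11]. Symmetry-breaking instabilities of coupled SYK models appear in [12]. We claim no novelty for the form of the limiting equations. We derive them from a quenched sparse model, prove exactly when their global maximizers break the duality, and transfer the result to finite degree.

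***Methods.—*** There are $N$ spins and $N$ clauses. Their incidence graph is a uniformly random simple $k$-regular bipartite graph, with $k\ge3$ fixed. Up to a constant, the Hamiltonian is

$$H=-\sum_a C_a-\Gamma\sum_iX_i,\qquad C_a=J_a\prod_{i\in a}\sigma_i^z,\quad X_i=\sigma_i^x,\quad J_a=\pm1 .$$

We write $\beta=1/T$, $x=\beta\Gamma$, $y=\beta$ and $Z_J(x,y)=\operatorname{Tr}\exp(x\sum_iX_i+y\sum_aC_a)$.

Rescale imaginary time to a circle of length one. Up to sign, a spin trajectory is its set $\gamma$ of flip times, a finite set of even size. On the space $\mathcal V$ of these sets put the measure

$$\lambda_x=\sum_{m\ \rm even}x^m\,dt_1\cdots dt_m,\qquad 0<t_1<\dots<t_m<1 .$$

It has a unit atom at $\emptyset$ and total mass $\cosh x$. Define

$$\sigma_\gamma(t)=(-1)^{|\gamma\cap[0,t]|},\qquad \chi(\gamma,\eta)=\prod_{t\in\eta}\sigma_\gamma(t),\qquad F_xf(\eta)=\int\chi(\gamma,\eta)f(\gamma)\,\lambda_x(d\gamma).$$

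For disjoint sets, $\chi$ is symmetric and invariant under rotations. A two-point set is a *chord*, and two chords have $\chi=-1$ exactly when they cross. Integrating over $\eta$ gives

$$\int\prod_{j=1}^kF_xf_j\;d\lambda_y=\int\cosh\Big(y\int_0^1\sigma_{\gamma_1}\cdots\sigma_{\gamma_k}\,dt\Big)\prod_{j=1}^kf_j(\gamma_j)\,\lambda_x(d\gamma_j).\tag{1}$$

With $p=k/(k-1)$, set

$$R(f)=\log\int(F_xf)^k\,d\lambda_y-(k-1)\log\int f^p\,d\lambda_x,\qquad \Psi(x,y)=\log2+\sup_fR(f).\tag{2}$$

The supremum is over nonzero $f\ge0$ in $L^p(\lambda_x)$. The stationarity equations are

$$f=\hat g^{\,k-1},\qquad g=\hat f^{\,k-1},\qquad\text{where}\quad \hat f=\frac{F_xf}{\int f\,d\lambda_x},\quad \hat g=\frac{F_yg}{\int g\,d\lambda_y}.\tag{3}$$

By (1), these are the RS quantum cavity equations [3] for a flip-symmetric cavity law proportional to $f\lambda_x$.

***Results.—*** Our first result holds throughout the phase diagram. For $k=3$ this includes the clustered region found in [2].

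**Theorem 1.** *For every $k\ge3$ and $x,y>0$,*

$$\max_J\big|N^{-1}\log Z_J(x,y)-\Psi(x,y)\big|\to0\quad\text{in probability.}$$

*The function $\Psi$ is convex, and $\Psi(x,y)=\Psi(y,x)$.*

The entropy per spin lies between $0$ and $\log2$. Hence the ground-state energy per spin also converges, to $-\lim_{\beta\to\infty}\Psi(\beta\Gamma,\beta)/\beta$.

The transverse magnetization is $m_x=\partial_x\Psi$. Let

$$\Delta(T)=(\partial_x^+-\partial_x^-)\Psi(\beta,\beta)$$

be its jump across $\Gamma=1$. Define $\Delta(0)$ in the same way from the ground-state energy.

Let $\theta_c$ be the first positive zero of the solution of

$$u''(\theta)+\frac{2u(\theta)}{\cos^2\theta}=0,\qquad u(0)=1,\quad u'(0)=0 .$$

Comparison with $u''+2u=0$ shows that $\theta_c<\pi/2$. Put

$$b_c=\frac{\sqrt2\,\theta_c}{\cos\theta_c},\qquad T_*=\frac{\sqrt k}{b_c}.$$

Numerically, $\theta_c\approx1.021$ and $b_c\approx2.764$.

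**Theorem 2.** *For every $\varepsilon>0$ there is $k_0$ such that, for $k\ge k_0$:*

*(i) $\Delta(T)>0$ for all $0\le T\le(1-\varepsilon)T_*$;*

*(ii) $\Delta(T)=0$ for all $T\ge(1+\varepsilon)T_*$.*

*Next fix $b=\sqrt2\,\theta/\cos\theta$ with $0<\theta<\pi/2$, and let $k\to\infty$ with $\beta=b/\sqrt k$. Then:*

*(iii) $k[\Psi(\beta,\beta)-\log2]$ converges. The limit equals $4\theta\tan\theta-2\theta^2$ for $b\le b_c$, and is strictly larger for $b>b_c$.*

*(iv) $\liminf_k\sqrt k\,\Delta>0$ for $b>b_c$, while $\limsup_k\sqrt k\,\Delta$ tends to zero as $b\downarrow b_c$.*

The expression in (iii) is twice the coefficient of $q^{-2}$ in $N^{-1}\log Z$ for the large-$q$ SYK model at $\beta\mathcal J=\sqrt2\,b$ [8]. Part (iv) says that the rescaled jump closes continuously, so the endpoint is a critical point.

We also have bounds at every degree.

**Proposition 3.** *Let $k\ge3$. If $2(k-1)(\cosh\beta-1)<1$, then $\Delta=0$. At every temperature,*

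$$\Delta^2\ge\Big(\frac{\log\cosh\beta}{\beta}\Big)^2-\frac{8\sqrt{k-1}}{k},$$

*where the first term is read as $1$ at $T=0$. In particular, $\Delta>0$ at low temperature for every $k\ge63$.*

***Exactness of the cavity method.—*** We prove Theorem 1 in the configuration model, where the $kN$ half-edges of the spins are matched uniformly to the $kN$ slots of the clauses. This suffices, because the resulting graph is simple with probability bounded away from zero.

*Step 1: counting.* Let $\Omega$ be a finite set, with weights $\mu>0$ on $\Omega$ and $\psi\ge0$ on $\Omega^k$. Consider

$$Y=\sum_{\omega\in\Omega^N}\prod_i\mu(\omega_i)\prod_a\psi(\omega_{\partial a}),\qquad D'=\sup_{f_1,\dots,f_k\ge0}\frac{\sum_{\Omega^k}\psi\prod_j(f_j\mu)(\omega_j)}{\prod_j\|f_j\|_{L^p(\mu)}}.$$

Let $D\le D'$ be the same supremum restricted to $f_1=\dots=f_k$.

Sort the terms of $Y$ by the empirical law $\rho$ of the tuples $\omega_{\partial a}$. Let $\bar\rho$ be the average of its marginals, and let $\operatorname{Ent}$ denote Shannon entropy. Up to polynomial factors, there are $e^{N\operatorname{Ent}\bar\rho}$ configurations with one-spin law $\bar\rho$. For each, the matching produces one of $e^{kN\operatorname{Ent}\bar\rho}$ equally likely arrangements of values in the slots, and $e^{N\operatorname{Ent}\rho}$ of these have law $\rho$. The exponent of $\mathbb EY$ is therefore the maximum of

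$$\Phi(\rho)=\operatorname{Ent}\rho+\rho(\log\psi)+\bar\rho(\log\mu)-(k-1)\operatorname{Ent}\bar\rho .$$

This maximum is $\log D$. Indeed, by the Gibbs variational principle, the logarithm of the numerator of $D$ is

$$\max_\rho\,[\operatorname{Ent}\rho+\rho(\log\psi)+k\bar\rho(\log f\mu)].$$

Exchange the suprema over $f$ and $\rho$. For fixed $\rho$, the best $f$ has $f^p\mu\propto\bar\rho$ and gives $\Phi(\rho)$. Thus

$$\mathbb EY\le N^{O(1)}D^N,\qquad\text{and}\qquad \mathbb EY=e^{o(N)}D^N\ \text{ if }\psi>0 .\tag{4}$$

Positivity of $\psi$ makes the rounding of $\rho$ harmless.

We also need a *partite* ensemble. There the spins are split into $k$ equal classes, and the $j$th slots of the clauses are matched to class $j$. The same calculation, with the marginals kept separate, gives $\mathbb E_{\rm part}Y=e^{o(N)}D'^N$ when $\psi>0$.

*Step 2: the signs.* Let $d$ be the dimension of the kernel of the incidence matrix over $\mathbb F_2$. Then $2^d$ is a sum $Y$ with $\Omega=\mathbb F_2$, $\mu=1$, and $\psi$ the indicator of even parity. Any $k-1$ coordinates of an even tuple determine the last. Subadditivity and concavity of entropy therefore give $\operatorname{Ent}\rho\le(k-1)\operatorname{Ent}\bar\rho$. Hence $\mathbb E2^d\le N^{O(1)}$, and $d=O(\log N)$ with high probability.

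Conjugation by spin flips changes $J$ by an arbitrary element of a subspace of codimension $d$. Any two choices of signs are thus equivalent after changing at most $d$ of them. If $\bar Z$ is the uniform average of $Z_J$ over $J$, then

$$|\log Z_J-\log\bar Z|\le2yd\qquad\text{for every }J.$$

*Step 3: two positive representations.* Write $P=x\sum X_i$ and $Q=y\sum C_a$. For $L$ a power of two, let $Z_{J,L}=\operatorname{Tr}(e^{P/L}e^{Q/L})^L$. Then

$$0\le\log Z_{J,L}-\log Z_J\le Ny\,(e^{2kx/L}-1).\tag{5}$$

The lower bound is the Golden–Thompson inequality in its iterated form [13]. For the upper bound, $(e^{P/L}e^{Q/L})^L$ is the time-ordered exponential of $P+Q+V$. Here $V$ takes the values $e^{sP}Qe^{-sP}-Q$ with $0\le s\le1/L$, whose norms are at most the right side of (5). Hölder's inequality for traces bounds the $m$th term of the Dyson series by $Z_J\sup\|V\|^m/m!$.

Let $\Omega$ now be the even-weight vectors in $\mathbb F_2^L$, and put

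$$\mu_x(\omega)=\cosh(x/L)^{L-|\omega|}\sinh(x/L)^{|\omega|}.$$

Expand each factor as $e^{\delta X}=\cosh\delta+X\sinh\delta$, and likewise for the clauses. The average over $J$ forces each $C_a$ to occur an even number of times. The trace then does the same for each $X_i$. Reordering the operators shows that the average of $Z_{J,L}$ is $2^NY$, where

$$Y=\sum_{\omega,\omega'\in\Omega^N}\prod_i\mu_x(\omega_i)\prod_a\mu_y(\omega_a')\prod_{\text{edges }ia}(-1)^{\sum_{m\le l}\omega_{i,m}\omega'_{a,l}} .$$

Summing over $\omega'$ puts $Y$ in the form of Step 1, with $\mu=\mu_x$ and

$$\psi_y(\omega_1,\dots,\omega_k)=\cosh\Big(\frac yL\sum_{l=1}^L\prod_{j=1}^k(-1)^{\omega_{j,1}+\dots+\omega_{j,l}}\Big)\in[1,\cosh y].$$

Call the corresponding constants $D_L(x,y)$ and $D_L'(x,y)$. Summing instead over $\omega$, and reversing time, gives a second positive form. It has variables on the clauses with weights $\mu_y$, and a factor $\psi_x$ on each spin.

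*Step 4: $D_L=D_L'$.* The first form gives $\mathbb E_{\rm part}Y=e^{o(N)}D_L'(x,y)^N$. Now compute the same average in the second form.

Fix clause variables with empirical law $r$. Each of the $k$ classes independently groups these $N$ values into $N/k$ tuples. For one class, the probability that these tuples have law $\rho$, with $\bar\rho=r$, is at most

$$N^{O(1)}\exp N\big[k^{-1}\operatorname{Ent}\rho-\operatorname{Ent}r\big].$$

Multiply the contributions of the $k$ classes and sum over the clause variables. The exponent is at most

$$\max_\rho\big[\operatorname{Ent}\rho+\rho(\log\psi_x)+\bar\rho(\log\mu_y)-(k-1)\operatorname{Ent}\bar\rho\big]=\log D_L(y,x).$$

So $D_L'(x,y)\le D_L(y,x)$. Applying this twice,

$$D_L(x,y)\le D_L'(x,y)\le D_L(y,x)\le D_L'(y,x)\le D_L(x,y),$$

and all these constants are equal.

*Step 5: second moment.* The square $Y^2$ has the form of Step 1, with alphabet $\Omega^2$ and product weights. Take $f\ge0$ on $\Omega^2$. Apply the inequality defining $D_L'$ to the functions $f(\cdot,\omega_j)$, with the second coordinates fixed. Then apply it to the function $\omega\mapsto\|f(\cdot,\omega)\|_p$. This shows that the constant $D$ of the doubled model is at most $D_L'^2=D_L^2$. By (4),

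$$\mathbb EY^2\le e^{o(N)}(\mathbb EY)^2 .$$

We finish with Frieze's concentration argument [14]. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge e^{-o(N)}$. Exchanging two edges changes $\log Y$ by at most $2y$. By Azuma's inequality for a random permutation, a deviation $\delta N$ of $\log Y$ from its mean has exponentially small probability. These facts and Markov's inequality give $N^{-1}\log Y\to\log D_L$ in probability.

*Step 6: continuous time.* Record the parity of $\gamma$ in each of $L$ equal time slots. This map sends $\lambda_x$ to $\mu_x$. Averaging $f$ over its fibres does not increase the $L^p$ norm. So $\log D_L$ is the supremum in (2), with the time integral in (1) replaced by a Riemann sum.

These kernels converge boundedly and pointwise, hence in $L^k(\lambda_x^{\otimes k})$. Hölder's inequality gives $\log D_L\to\Psi-\log2$. Together with (5) and Step 2, this proves convergence. Symmetry follows from Step 4, and convexity is inherited from $\log Z_J$. ∎

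***Cavity fields and the jump.—*** The trial function $f=\mathbf 1_{\{\emptyset\}}$ gives $\Psi(\beta,\beta)\ge\log2+\log\cosh\beta$. Also, $\Psi$ extends continuously to the origin with value $\log2$. By convexity and symmetry, every subgradient $(q,r)$ of $\Psi$ at $(\beta,\beta)$ therefore satisfies

$$\Delta\ge|q-r|,\qquad \beta(q+r)\ge\log\cosh\beta .\tag{6}$$

**Lemma 4.** *The supremum in (2) is attained. Every maximizer, normalized by $f(\emptyset)=1$, solves (3) with $0\le f,g\le1$. Put*

$$n=\frac{\int|\gamma|f^p\,d\lambda_x}{\int f^p\,d\lambda_x},\qquad n^*=\frac{\int|\eta|\hat f^k\,d\lambda_y}{\int\hat f^k\,d\lambda_y}.$$

*Then $(n/x,n^*/y)$ is a subgradient of $\Psi$. At $x=y=\beta$ we have $\beta\Delta=\max n-\min n$, the extrema being over maximizers.*

*Proof.* Weak convergence of $f$ in $L^p$ implies bounded pointwise convergence of $F_xf$. So a maximizer exists. The kernel in (1) is positive, so this $f$ also maximizes the ratio $\int(F_xf)^k\,d\lambda_y/\|f\|_p^k$ over real functions. Its Euler–Lagrange equation is (3), which we use to define $f$ everywhere.

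For odd $k$ it is clear that $g\ge0$. For even $k$, let $D=e^\Psi/2$ be the maximal ratio. Since $g\propto(F_xf)^{k-1}$,

$$\int fF_yg\,d\lambda_x=\int gF_xf\,d\lambda_y=D^{1/k}\|f\|_p\|g\|_p .$$

Hölder's inequality gives $\int(F_yg)^k\,d\lambda_x\ge D\|g\|_p^k$. By the symmetry of $\Psi$, the reverse inequality holds with $|g|$ in place of $g$. The kernel in (1) is strictly positive and $g(\emptyset)=1$, so $g\ge0$. In both cases $|\hat f|,|\hat g|\le1$, and hence $f,g\le1$.

For fixed $f$, the quantity $\log2+R(f)$ is smooth in $(x,y)$ and touches $\Psi$ from below. Its gradient is therefore a subgradient. By (3), that gradient is $(n/x,n^*/y)$.

Finally, take maximizers at points $x_j$ approaching $x$ from one side. Along a subsequence, $f_j$ and $g_j$ converge in the weak-$*$ sense. By (3) they converge pointwise, and the limit is a maximizer at $x$. By convexity, the values $n_j/x_j$ converge to the one-sided derivative. Both one-sided derivatives are thus attained by maximizers. ∎

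*Proof of Proposition 3.* Fix $\gamma$. Let $\alpha_-$ and $\alpha_+$ be the $g\lambda_\beta$-masses of the nonempty $\eta$ with $\chi(\gamma,\eta)=-1$ and $+1$ respectively. Then

$$\hat g(\gamma)=1-\frac{2\alpha_-}{1+\alpha_-+\alpha_+}.\tag{7}$$

For two normalized maximizers, (3) and (7) give

$$\|f-f'\|_\infty\le2(k-1)(\cosh\beta-1)\|g-g'\|_\infty,$$

and the same with $f$ and $g$ exchanged. Under the stated condition the maximizer is unique, so $\Delta=0$.

For the lower bound we use a theorem of Brito, Dumitriu and Harris [15]: with high probability, the second singular value of the real incidence matrix is at most $2\sqrt{k-1}+o(1)$. Fix a sequence of instances along which this holds and the free energy converges locally uniformly to $\Psi$.

Let $\bar X=N^{-1}\sum X_i$, $\bar C=N^{-1}\sum C_a$ and $W_i=\sum_{a\ni i}C_a$. The $C_a$ commute and have eigenvalues $\pm1$, so

$$N^{-1}\sum_i(W_i-k\bar C)^2\le4(k-1)+o(1).$$

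Since $X_i$ anticommutes with $W_i$, for every real $t$ we have

$$2tX_i=-X_i(W_i-t)-(W_i-t)X_i .$$

Hence $t^2\langle X_i\rangle^2\le\langle(W_i-t)^2\rangle$ in any state. Choose $t=k\langle\bar C\rangle$ and average over $i$:

$$k^2\langle\bar X\rangle^2\langle\bar C\rangle^2\le4(k-1)+k^2\operatorname{Var}\bar C+o(1).$$

In a Gibbs state, the inequality $\frac z2\coth\frac z2\le1+z^2/12$, applied in the energy basis, gives [16]

$$\operatorname{Var}\bar C\le N^{-2}\partial_y^2\log Z_J+\tfrac1{12}\langle[\bar C,[\beta H,\bar C]]\rangle .$$

The last term is $O(1/N)$. Since $|\partial_y\log Z_J|\le N$, the first term is at most $2N^{-1/2}$ at some $y_N\in[\beta,\beta+N^{-1/2}]$.

A limit point of $(\langle\bar X\rangle,\langle\bar C\rangle)$ at $(\beta,y_N)$ is therefore a subgradient $(q,r)$ with $qr\le2\sqrt{k-1}/k$. Now use (6) and $(q-r)^2=(q+r)^2-4qr$. The bound passes to $T=0$, because a lower bound on a kink at a fixed point survives limits of convex functions. ∎

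***The large-degree limit.—*** From now on $x=y=\beta=b/\sqrt k$. Integrals without a stated measure are over the chords $\{0<s<t<1\}$, with Lebesgue measure of total mass $1/2$. For a function $B$ on chords, let

$$KB(\gamma)=\int\mathbf 1[\chi(\gamma,\eta)=-1]\,B(\eta)\,d\eta .$$

On chords, $K$ is symmetric and compact, and it maps bounded sets to uniformly Lipschitz functions.

We will twice use the following fact: *any two chords with distinct endpoints are crossed by a third.* Their four endpoints cut the circle into four arcs, and a suitable pair of opposite arcs supplies the ends of the third chord. It also crosses all chords close to the first two.

Let $A$ and $B$ be the restrictions of $f$ and $g$ to chords. Sets with four or more points have $\lambda_\beta$-mass $O(\beta^4)$. For bounded $b$, equations (3) and (7) therefore give, uniformly on $\mathcal V$,

$$f=e^{-2b^2KB}+O(1/k),\qquad g=e^{-2b^2KA}+O(1/k).$$

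To evaluate the functional, write it as

$$R(f)=\log\int\hat f^k\,d\lambda_\beta+\log\int f\,d\lambda_\beta+(k-1)\log\frac{\int f\,d\lambda_\beta}{\int f^p\,d\lambda_\beta}.\tag{8}$$

Uniformly for $0\le f\le1$, we have $(k-1)(f-f^p)=-f\log f+O(1/k)$. Put $h(z)=z-z\log z$. For any $0\le f\le1$ with $f(\emptyset)=1$, it follows that

$$kR(f)=b^2\int\big[h(A)+e^{-2b^2KA}\big]+O(1/k).$$

The leading term is the maximum over $B$ of

$$\mathcal S_b(A,B)=b^2\int[h(A)+h(B)]-2b^4\int A\,KB .$$

Maximizers of $\mathcal S_b$ among bounded nonnegative pairs satisfy

$$A=e^{-2b^2KB},\qquad B=e^{-2b^2KA}.\tag{9}$$

Optimizing either function makes it at most one. Consequently

$$k[\Psi(\beta,\beta)-\log2]=\sup\mathcal S_b+O(1/k).\tag{10}$$

Suppose $k\to\infty$ while $b$ converges to a finite limit, positive for the moment. By Arzelà–Ascoli, the restrictions of maximizers converge uniformly, along subsequences, to a maximizer $(A,B)$ of the limiting functional. Moreover

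$$n=2\beta^2\Big(\int A+o(1)\Big),\qquad n^*=2\beta^2\Big(\int B+o(1)\Big).\tag{11}$$

A rotation-invariant function on chords depends only on $\tau=t-s$ and is symmetric under $\tau\mapsto1-\tau$. For such a function, $KB(\tau)=\int_0^\tau ds\int_\tau^1dt\,B(t-s)$. Hence

$$-(KB)''=2B,\qquad KB(0)=KB(1)=0 .$$

An invariant solution of (9) with $A=B=e^{-v}$ thus obeys the Liouville equation $-v''=4b^2e^{-v}$, with zero boundary values. By the maximum principle its only solution is the SYK propagator [8]

$$G(\tau)=\frac{\cos^2\theta}{\cos^2(\theta(2\tau-1))},\qquad b=\frac{\sqrt2\,\theta}{\cos\theta}.$$

Direct integration gives $\mathcal S_b(G,G)=4\theta\tan\theta-2\theta^2$.

The stability of this solution is governed by

$$\kappa=\max_{u\in H_0^1(0,1)}\frac{4b^2\int_0^1Gu^2\,d\tau}{\int_0^1u'^2\,d\tau}=\max_{u\in H_0^1(-\theta,\theta)}\frac{\int2u^2/\cos^2z\;dz}{\int u'^2\,dz}.$$

The second form shows that $\kappa$ increases strictly with $b$ and equals one at $b_c$. The maximizing function $u_b$ can be taken positive. It is symmetric under $\tau\mapsto1-\tau$ and satisfies $2b^2K(Gu_b)=\kappa u_b$.

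**Lemma 5.** *For $b\le b_c$, the only solution of (9) is $(G,G)$. For $b>b_c$, every maximizer of $\mathcal S_b$ has $\int A\ne\int B$.*

*Proof.* The map $B\mapsto e^{-2b^2KB}$ reverses order. Starting from the constant function $1$, its even and odd iterates converge to invariant functions $A_+\ge A_-$. The pair $(A_+,A_-)$ solves (9), and every solution lies between $A_-$ and $A_+$. Put

$$u=\log(A_+/A_-),\qquad v=-\tfrac12\log(A_+A_-).$$

These functions vanish at $\tau=0,1$ and satisfy

$$-u''=8b^2e^{-v}\sinh(u/2),\qquad -v''=4b^2e^{-v}\cosh(u/2).$$

Introduce

$$\varphi(u)=\log\frac{\sinh(u/2)}{u/2},\qquad \zeta=v-\varphi(u),$$

so that $e^{-\zeta}$ is the logarithmic mean of $A_+$ and $A_-$. Using $\varphi'(u)=\frac12\coth(u/2)-1/u$, we obtain

$$-u''=4b^2e^{-\zeta}u,\qquad -\zeta''=4b^2e^{-\zeta}+\varphi''(u)\,u'^2 .$$

We have $\varphi''>0$. If $u\not\equiv0$, the strong maximum principle applied to the second equation gives $e^{-\zeta}<G$ on $(0,1)$. The first equation then gives

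$$\int_0^1u'^2\,d\tau<4b^2\int_0^1Gu^2\,d\tau .$$

Thus $\kappa>1$, which means $b>b_c$. This proves the first assertion.

For the second, let $(A,B)$ and $(A',B')$ be maximizers. Consider the pairs $(A\vee A',B\wedge B')$ and $(A\wedge A',B\vee B')$. They have the same total $h$ term as the original pairs, and no larger total crossing term. Both are therefore maximizers and satisfy (9). Computing $|\log(A/A')|$ in two ways yields

$$K|B-B'|=|K(B-B')| .$$

If the continuous function $B-B'$ took both signs, this would fail at a chord crossing one chord of each sign. So $B-B'$ has constant sign.

Take $(A',B')$ to be a rotation of $(A,B)$. Since the integrals agree, the maximizer is rotation invariant. Next take $(A',B')=(B,A)$, which shows that $A-B$ has constant sign. If $\int A=\int B$, it follows that $A=B=G$. But

$$\mathcal S_b\big(G(1+\delta u_b),G(1-\delta u_b)\big)-\mathcal S_b(G,G)=b^2\delta^2(\kappa-1)\int Gu_b^2+O(\delta^3),$$

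which is positive for small $\delta$ when $b>b_c$. ∎

***The end of the line.—*** We now prove Theorem 2. Part (iii) follows from (10) and Lemma 5.

The first assertion of (iv) follows from (6), (11) and Lemma 5. For the second, Lemma 4 and (11) bound $\limsup_k\sqrt k\,\Delta$ by $2b$ times the spread of $\int A$ over the solutions of (9). As $b\downarrow b_c$, compactness and Lemma 5 force all these solutions to converge to $G$ at $b_c$. The spread therefore tends to zero.

*Proof of (ii).* Otherwise there is a sequence with $k\to\infty$, $b\to b_\infty<b_c$ and two distinct normalized maximizers $(f,g)$, $(f',g')$ at each $k$. Proposition 3 excludes $b_\infty=0$. Let $G$, $\kappa<1$ and $u_b$ refer to $b_\infty$. By Lemma 5, all four functions converge uniformly to $G$ on chords.

Put $w=\max(|f-f'|,|g-g'|)$. Equation (7) gives

$$|\hat g-\hat g'|\le2\beta^2Kw+O(\beta^4)\|w\|_\infty,$$

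and the same bound holds for $\hat f-\hat f'$. Apply the mean value theorem to the power $k-1$ in (3). We get

$$w\le2b_\infty^2\,Kw+o(1)\|w\|_\infty\quad\text{on }\mathcal V,$$

$$w\le2b_\infty^2\,G\,Kw+o(1)\|w\|_\infty\quad\text{on chords.}$$

Integrating the second inequality against $u_b$ gives

$$(1-\kappa)\int u_bw\le o(1)\|w\|_\infty .$$

Since $u_b$ is a fixed positive function, $\int w=o(1)\|w\|_\infty$. The first inequality then gives $\|w\|_\infty\le o(1)\|w\|_\infty$. Thus $w=0$ for large $k$, a contradiction.

*Proof of (i).* Otherwise there is a sequence with $k\to\infty$, $T\le(1-\varepsilon)T_*$ and $\Delta=0$. By Proposition 3, $\beta\to0$. By (6), every maximizer has

$$n=n^*\ge\tfrac12\log\cosh\beta .$$

If $b$ has a finite limit point, that point exceeds $b_c$, and (11) contradicts Lemma 5. It remains to treat $b\to\infty$ with $\beta\to0$.

Here $\hat f$ and $\hat g$ are positive by (7), and $\hat f^k=g^p\le g$. Thus $n\le2\beta^2\int A+O(\beta^4)$, and likewise for $n^*$ and $B$. The constant in the error is independent of $k$. It follows that

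$$\int A,\ \int B\ \ge\ \tfrac18-o(1).$$

In (8), use $\log(1+z)\le z$ and $(k-1)(f-f^p)\le-f\log f$. This gives

$$\log\cosh\beta\le R(f)\le\beta^2\int[B+h(A)]+O(\beta^4),$$

so $\int[B+h(A)]\ge\frac12-o(1)$. Finally, (7) gives $\hat g\le1-2\beta^2KB/\cosh\beta$. For large $k$ we obtain $A\le e^{-b^2KB}$, and therefore

$$\int A\,KB\le\tfrac12\sup_{z\ge0}ze^{-b^2z}\to0 .$$

Take weak $L^2$ limits $A_\infty,B_\infty$, and let $U$ and $V$ be the sets where they are positive. Both sets have positive measure. Since $K$ is compact, almost no pair in $U\times V$ crosses. Concavity of $h$, together with $h(0)=0$ and $h\le1$, gives

$$|U|+|V|\ge\tfrac12 .$$

Now $U\cap V$ is null. Indeed, near a density point of a set of chords, moving both ends forward or both ends backward produces a positive measure of crossing pairs.

Also $|U\cup V|<\frac12$. To see this, choose density points of $U$ and $V$ with distinct endpoints. An open set of chords crosses neighbourhoods of both, and almost none of its members can lie in $U$ or $V$. These two statements contradict $|U|+|V|\ge\frac12$. ∎

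***Conclusions.—*** We have studied $k$-regular $k$-XORSAT in a transverse field, with the following results.

*i)* For every $k\ge3$, including the case $k=3$ of [2], the best flip-symmetric RS cavity solution gives the exact free energy. This holds at all temperatures and fields, and for all signs of the couplings.

*ii)* For large $k$, the self-dual line $\Gamma=1$ is first order from $T=0$ up to $T=(1+o(1))\sqrt k/b_c$, and carries no jump above that range.

*iii)* In the large-degree limit, the state above the endpoint is described by the SYK propagator. The first-order line appears when this solution loses stability and the duality between spins and clauses breaks spontaneously.

We have not proved that the line exists at $k=3$. Our explicit bound starts at $k=63$, and for $k=3$ we only exclude a jump at $T>1/\log2$. The asymptotic formula is not quantitatively accurate there: it gives about $0.63$, against the numerical value $0.24$. Nor have we excluded singularities away from $\Gamma=1$. By Theorem 1, both remaining questions now concern only the variational problem (2), with no random graph left in it.
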